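# What the Determinant Is Worth: Sharp Comparisons Between the Joint and Marginal MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The support of a Bernoulli-Gaussian signal can be estimated by the joint-MAP, an $\ell_0$-penalized least squares problem, or by the marginal-MAP, whose criterion has an additional log-determinant. We determine how far apart they can be when the correlations in the forward operator are arbitrary. A recalibrated joint-MAP always minimizes the marginal criterion up to an explicit factor, which depends only on the Bernoulli parameter and the signal-to-noise ratio (SNR). This factor is exact. No other tuning improves it, and improving it is NP-hard even when the joint-MAP solutions are supplied for free. The proof rests on a determinantal rounding, which also shows that the relaxation underlying Sparse Bayesian Learning has a worst-case gap equivalent to $\log\mathrm{SNR}/\log\log\mathrm{SNR}$. Finally, at low noise, marginalization can divide the probability of a support error by a factor proportional to the number of sensors, and never by more.

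*Keywords:* Bernoulli-Gaussian prior, marginal-MAP, Sparse Bayesian Learning, randomized rounding, hardness of approximation

*2020 MSC:* 62F15, 62J07, 68Q17

## 1. Introduction

In a linear inverse problem, $M$ sensors record

$$\mathbf y=\mathbf H\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I_M), \tag{1}$$

where $\mathbf H\in\mathbb R^{M\times N}$ is known and the source $\mathbf x$ is sparse. The Bernoulli-Gaussian (BG) model writes $x_n=q_nr_n$, with independent variables $q_n\sim\mathcal B(p)$ and $r_n\sim\mathcal N(0,\sigma_r^2)$. The support $\mathbf q$ then has two Maximum *a Posteriori* (MAP) estimators (Champagnat et al., 1996). The joint-MAP maximizes $p(\mathbf q,\mathbf r|\mathbf y)$ and amounts to ridge regression with an $\ell_0$ penalty (Soussen et al., 2011). The marginal-MAP maximizes $p(\mathbf q|\mathbf y)$ and has the smallest probability of returning a wrong support.

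Barbault, Kowalski and Soussen, hereafter BKS, make three proposals about these estimators. First, a joint-MAP with a larger penalty should be a good surrogate for the marginal-MAP. Second, Sparse Bayesian Learning (SBL; Tipping, 2001) is a continuous relaxation of the marginal-MAP, and rounding its solution should give a good support. Third, marginalization should improve support identification when $\mathbf H$ is highly correlated.

Correlated operators are the difficult case for all three. The joint and marginal criteria agree, after recalibration, on orthogonal columns. For general operators, BKS give conditions for a common minimizer and leave open when they can be met. Wipf and Rao (2004) relate the global minimum of SBL to the sparsest solution in the noiseless limit. The rounding guarantees of Pilanci et al. (2015), Xie and Deng (2020), Askari et al. (2021) and Yi and Li (2026) concern criteria without a determinant. So do the hardness results of Natarajan (1995), Foster et al. (2015) and Lin et al. (2026), which therefore do not tell whether marginalization adds a difficulty of its own.

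*Contributions.* This article gives a matching upper and lower bound for each proposal, with no assumption on the correlations in $\mathbf H$.

The main results are in Section 2. Theorem 2.1 bounds the marginal criterion at the recalibrated joint-MAP by an explicit multiple $\varrho$ of its minimum. Theorem 2.2 shows that $\varrho$ is optimal over the whole $\ell_0$ regularization path, and that beating it is NP-hard on instances where the joint-MAP is easy. Section 3 presents the rounding behind Theorem 2.1 and uses it to find the gap of the SBL relaxation. Section 4 turns from the criteria to the probability of a support error. The proofs are gathered in Appendix A.

## 2. The joint-MAP as a surrogate for the marginal-MAP

### 2.1. The two criteria

The columns of $\mathbf H$ are assumed to satisfy $\|\mathbf h_n\|\le1$, and $0<p<1/2$. We choose units in which $\sigma_e=1$, and write $\gamma=\sigma_r^2/\sigma_e^2$ for the SNR and $\lambda=\log\frac{1-p}{p}>0$. For $\mathbf q\in[0,1]^N$, let

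$$\Gamma(\mathbf q)=\mathbf I_M+\gamma\sum_n q_n^2\,\mathbf h_n\mathbf h_n^T$$

and

$$\Phi(\mathbf q)=\mathbf y^T\Gamma(\mathbf q)^{-1}\mathbf y=\min_{\mathbf x}\Big\{\|\mathbf y-\mathbf H\mathbf x\|^2+\sum_n\frac{x_n^2}{\gamma q_n^2}\Big\}, \tag{2}$$

where $x_n=0$ is imposed when $q_n=0$. The joint-MAP and the marginal-MAP minimize, over $\mathbf q\in\{0,1\}^N$,

$$\mathcal J_0(\mathbf q;\lambda)=\tfrac12\Phi(\mathbf q)+\lambda\|\mathbf q\|_0,\qquad \mathcal M_0(\mathbf q;\lambda)=\mathcal J_0(\mathbf q;\lambda)+\tfrac12\log|\Gamma(\mathbf q)|. \tag{3}$$

These are the criteria of BKS, with the constant $\frac M2\log\sigma_e^2$ removed from the second. Both are nonnegative and vanish when $\mathbf y=\mathbf 0$ and $\mathbf q=\mathbf 0$. Set

$$\Lambda(\mu)=\lambda+\tfrac12\log(1+\mu),\qquad \kappa=\Lambda(\gamma).$$

Since $\Gamma\succeq\mathbf I$, activating one column increases $\log|\Gamma|$ by at most $\log(1+\gamma)$. Hence

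$$\mathcal M_0(\mathbf q;\lambda)\le\mathcal J_0(\mathbf q;\kappa). \tag{4}$$

This is the recalibration of BKS, with $\|\mathbf H\mathbf H^T\|$ replaced by $1$.

### 2.2. The exact price of the surrogate

For $\mu\ge0$, let $\varrho_\mu$ be the positive solution of

$$\varrho_\mu(\varrho_\mu+\mu)\,\Lambda(\mu)=(1+\mu)\,\kappa, \tag{5}$$

and define

$$\varrho=\max_{\mu\ge0}\varrho_\mu=\max_{0\le\mu\le\gamma}\ \frac12\left(\sqrt{\mu^2+\frac{4(1+\mu)\kappa}{\Lambda(\mu)}}-\mu\right). \tag{6}$$

The maximum is attained in $[0,\gamma)$, because $\varrho_0=\sqrt{\kappa/\lambda}>1$ while $\varrho_\mu\le1$ for $\mu\ge\gamma$.

**Theorem 2.1.** *For every $\mathbf H$ and $\mathbf y$, every global minimizer $\mathbf q^J$ of $\mathcal J_0(\cdot\,;\kappa)$ satisfies*

$$\mathcal M_0(\mathbf q^J;\lambda)\le\varrho\,\min_{\mathbf q}\mathcal M_0(\mathbf q;\lambda). \tag{7}$$

*More precisely, for every support $\mathbf q$ and every $\mathbf x$ vanishing outside it,*

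$$\mathcal M_0(\mathbf q^J;\lambda)\le\tfrac12\|\mathbf y-\mathbf H\mathbf x\|^2+\varrho\Big(\frac{\|\mathbf x\|^2}{2\gamma}+\lambda\|\mathbf q\|_0+\tfrac12\log|\Gamma(\mathbf q)|\Big). \tag{8}$$

The factor does not depend on $M$, $N$ or the conditioning of $\mathbf H$, and it does not multiply the residual in (8). For $p=0.01$, it is below $1.25$ at 20 dB and about $1.54$ at 40 dB.

Inequality (4) alone would give the larger factor $\kappa/\lambda$. That inequality is loose on correlated supports, but such supports are also redundant. A random part of them explains the data with fewer columns, and the joint-MAP profits from this saving. The next theorem shows that (6) captures the balance exactly.

**Theorem 2.2.** *Fix $\lambda>0$, a rational $\gamma>0$, and $\varepsilon,\lambda_0>0$. There is a family of rational instances $(\mathbf H,\mathbf y)$, with column norms in $[1-\varepsilon,1]$, having the following properties.*

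1. *On some of these instances, every global minimizer $\mathbf q$ of $\mathcal J_0(\cdot\,;\lambda')$, for every $\lambda'\ge0$, satisfies*
$$\mathcal M_0(\mathbf q;\lambda)\ge(\varrho-\varepsilon)\min\mathcal M_0(\cdot\,;\lambda).$$
2. *On the whole family, global minimizers of $\mathcal J_0(\cdot\,;\lambda')$ for all $\lambda'\ge\lambda_0$ can be computed in polynomial time. Yet it is NP-hard to approximate $\min\mathcal M_0(\cdot\,;\lambda)$ within a factor $\varrho-\varepsilon$.*

In the worst case, the single value $\kappa$ is thus as good as a penalty tuned by an oracle for each instance. Unless P = NP, no polynomial-time post-processing of these joint-MAP solutions improves the guarantee, whether by local search, by SBL iterations or otherwise. For discrete graphical models, marginalization is likewise known to make MAP estimation harder (Park and Darwiche, 2004). In the BG model, (6) measures the added difficulty.

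## 3. Continuous relaxation and determinantal rounding

### 3.1. A rounding that preserves the data fit

For $0<\alpha\le2$ and $\mathbf q\in[0,1]^N$, the continuous marginal-MAP criterion of BKS is

$$\mathcal M_\alpha(\mathbf q;\lambda)=\tfrac12\Phi(\mathbf q)+\tfrac12\log|\Gamma(\mathbf q)|+\lambda\sum_nq_n^\alpha. \tag{9}$$

It is the SBL criterion for the variances $\gamma q_n^2$ under a hyperprior, and it equals $\mathcal M_0$ on binary vectors. BKS round each entry independently, with probability $q_n^2$. We correct this probability using the leverage

$$\ell_n(\mathbf q)=\gamma q_n^2\,\mathbf h_n^T\Gamma(\mathbf q)^{-1}\mathbf h_n\in[0,1).$$

*Determinantal rounding.* For $n=1,\dots,N$ in turn, replace $q_n$ by $1$ with probability $q_n^2+(1-q_n^2)\ell_n$, and by $0$ otherwise. Here $\ell_n$ is evaluated at the current, partly rounded vector.

With rank-one updates of $\Gamma^{-1}$, this takes $O(NM^2+M^3)$ operations and does not use $\mathbf y$.

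**Lemma 3.1.** *Let $\tilde{\mathbf q}$ be the determinantal rounding of $\mathbf q\in[0,1]^N$, and let $\Delta(\mathbf q)=\sum_n(1-q_n^2)\ell_n(\mathbf q)$. Then*

$$\mathbb E\,\Phi(\tilde{\mathbf q})=\Phi(\mathbf q),\qquad \mathbb E\|\tilde{\mathbf q}\|_0=\sum_nq_n^2+\Delta(\mathbf q), \tag{10}$$

$$\mathbb E\log|\Gamma(\tilde{\mathbf q})|\le\log|\Gamma(\mathbf q)|+\Delta(\mathbf q)\log(1+\gamma). \tag{11}$$

The law of $\tilde{\mathbf q}$ is the regularized determinantal point process that Dereziński et al. (2020) introduced for Bayesian experimental design. It is a relative of proportional volume sampling (Nikolov et al., 2019). The identities (10) and the coupling with independent sampling used for (11) are essentially due to Dereziński et al.; a short proof is included for completeness. What matters here is that the log-determinant in the criterion can pay for the $\Delta(\mathbf q)$ extra columns.

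### 3.2. The gap of the continuous marginal-MAP

**Theorem 3.2.** *Let $0<\alpha\le2$, and let $\vartheta>1$ solve $(\vartheta-1)(1+\log\vartheta)=2\kappa$. Take any $\mathbf H$, any $\mathbf y$, and any $\mathbf q\in[0,1]^N$ with $r$ fractional entries.*

1. *The determinantal rounding of $\mathbf q$ satisfies $\mathbb E\,\mathcal M_0(\tilde{\mathbf q};\lambda)\le\mathcal M_\alpha(\mathbf q;\lambda)+\kappa\min(r,M)$.*
2. *The determinantal rounding of $\mathbf q/\sqrt\vartheta$ satisfies $\mathbb E\,\mathcal M_0(\tilde{\mathbf q};\lambda)\le\vartheta\,\mathcal M_\alpha(\mathbf q;\lambda)$.*

*Moreover, for fixed $\lambda$ and $\alpha$, as $\gamma\to\infty$,*

$$\sup_{\mathbf H,\ \mathbf y\neq\mathbf 0}\ \frac{\min_{\{0,1\}^N}\mathcal M_0}{\min_{[0,1]^N}\mathcal M_\alpha}\ \sim\ \vartheta\ \sim\ \frac{\log\gamma}{\log\log\gamma}. \tag{12}$$

The vector $\mathbf q$ need not be a minimizer, so the theorem applies to the output of any local solver for (9). The lower bound in (12) already holds for $M=N=1$. Asymptotically, no pattern of correlations makes the relaxation looser than it is in scalar denoising.

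The scalar case also shows why the determinant is needed in both steps. Without it, the relaxation with $\alpha=2$ is the convex one of Pilanci et al. (2015). For $y^2=2\kappa$ and large $\gamma$, its minimum is at most $2\sqrt{\kappa\lambda/\gamma}$, while $\min\mathcal M_0=\kappa$. Its gap is therefore polynomial in the SNR.

For $y^2=\gamma/2$, any minimizer of (9) has $q^2\le1/2$. Independent rounding then costs at least $\gamma/8$ on average, while $\min\mathcal M_0\le\kappa+1/4$. This loss is polynomial too.

## 4. Probability of a support error

We now draw $\mathbf y$ from the BG model and assume that the columns have norm exactly one. Let $P_M(\gamma)$ be the probability that the marginal-MAP differs from the true support. Let $P_J(\gamma)$ be the same probability for the joint-MAP with penalty $\kappa$. Finally, let $P_{\rm path}(\gamma)\le P_J(\gamma)$ be the probability that the true support does not minimize $\mathcal J_0(\cdot\,;\lambda')$ for any $\lambda'\ge0$.

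**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold for every $p\in(0,1/2)$.*

1. *For every $\mathbf H$,*
$$\limsup_{\gamma\to\infty}P_J(\gamma)\le C\,M\,\inf_\gamma P_M(\gamma).$$
2. *For every $M\ge2$, there is $\mathbf H\in\mathbb R^{M\times(M+1)}$ with*
$$\liminf_{\gamma\to\infty}P_{\rm path}(\gamma)\ge\frac{M-1}{9}\limsup_{\gamma\to\infty}P_M(\gamma)>0.$$
3. *For every $\varepsilon>0$, there is $\mathbf H$ with $P_M(\gamma)\le\varepsilon$ and $P_{\rm path}(\gamma)\ge1-\varepsilon$ for all large $\gamma$.*

The operator in part 2 is the identity with one column split into two highly correlated copies. Part 3 confirms that the advantage anticipated by BKS can occur: the marginal-MAP may be almost always right while the entire $\ell_0$ path is almost always wrong, however weak the noise. Part 1 limits this advantage for every operator, whatever the number of sources.

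## 5. Conclusion

On arbitrary operators, the recalibrated joint-MAP loses a factor $\varrho$ in the marginal criterion at worst. Neither tuning nor efficient post-processing can reduce this factor, unless P = NP. The SBL relaxation stays within a sub-logarithmic factor of the binary problem, and determinantal rounding attains that factor. In terms of support errors at low noise, marginalization is worth up to a factor of order $M$.

These results have limits. Sections 2 and 3 are worst-case statements about the values of the criteria, and they do not make the joint-MAP or SBL easy to minimize globally. The upper bound of Section 4 holds in the low-noise limit. Comparing the error probabilities at a fixed SNR remains open.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 3.1

Put $s_n=q_n^2$. By the matrix determinant lemma, setting entry $n$ to $1$ multiplies $|\Gamma|$ by $1+(1-s_n)\gamma\mathbf h_n^T\Gamma^{-1}\mathbf h_n$. Setting it to $0$ multiplies $|\Gamma|$ by $1-\ell_n$. The two outcomes of step $n$ thus have probabilities $s_n|\Gamma_{\rm new}|/|\Gamma_{\rm old}|$ and $(1-s_n)|\Gamma_{\rm new}|/|\Gamma_{\rm old}|$. The product telescopes:

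$$\mathbb P(\tilde{\mathbf q}=\mathbf z)=\frac{|\Gamma(\mathbf z)|}{|\Gamma(\mathbf q)|}\,\mathbb P(\mathbf b=\mathbf z), \tag{A.1}$$

where $\mathbf b$ has independent entries $b_n\sim\mathcal B(s_n)$. This law does not depend on the order of the steps. Rounding entry $n$ first gives $\mathbb P(\tilde q_n=1)=s_n+(1-s_n)\ell_n(\mathbf q)$, which proves the second identity in (10).

The function $|\Gamma|\,\Phi=|\Gamma+\mathbf y\mathbf y^T|-|\Gamma|$ is affine in each $s_n$ separately. Therefore $\mathbb E\{|\Gamma(\mathbf b)|\Phi(\mathbf b)\}=|\Gamma(\mathbf q)|\Phi(\mathbf q)$. By (A.1), this is the first identity.

Step $n$ returns $1$ with conditional probability at least $s_n$. Using the same uniform variables for both vectors, we can thus arrange that $\tilde{\mathbf q}\ge\mathbf b$ entrywise. Then

$$\log|\Gamma(\tilde{\mathbf q})|\le\log|\Gamma(\mathbf b)|+(\|\tilde{\mathbf q}\|_0-\|\mathbf b\|_0)\log(1+\gamma).$$

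Concavity gives $\mathbb E\log|\Gamma(\mathbf b)|\le\log|\Gamma(\mathbf q)|$, and (11) follows. ∎

### Appendix A.2. Proof of Theorem 2.1

Let $\mathbf H_{\mathbf q}$ contain the $k=\|\mathbf q\|_0$ active columns. Let $\mu_1,\dots,\mu_k\ge0$ be the eigenvalues of $\gamma\mathbf H_{\mathbf q}^T\mathbf H_{\mathbf q}$, so that

$$\lambda k+\tfrac12\log|\Gamma(\mathbf q)|=\sum_i\Lambda(\mu_i).$$

Let $\tilde{\mathbf q}$ be the determinantal rounding of $\mathbf q/\sqrt\varrho$. The leverages of $\mathbf q/\sqrt\varrho$ sum to $\operatorname{tr}(\mathbf I-\Gamma^{-1})=\sum_i\mu_i/(\varrho+\mu_i)$. By (10),

$$\mathbb E\|\tilde{\mathbf q}\|_0=\frac k\varrho+\Big(1-\frac1\varrho\Big)\sum_i\frac{\mu_i}{\varrho+\mu_i}=\sum_i\frac{1+\mu_i}{\varrho+\mu_i}\le\frac\varrho\kappa\sum_i\Lambda(\mu_i).$$

The inequality follows from (5) and $\varrho\ge\varrho_{\mu_i}$. By (10) and (2),

$$\mathbb E\,\Phi(\tilde{\mathbf q})=\Phi(\mathbf q/\sqrt\varrho)\le\|\mathbf y-\mathbf H\mathbf x\|^2+\varrho\|\mathbf x\|^2/\gamma.$$

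By (4) and optimality, $\mathcal M_0(\mathbf q^J;\lambda)\le\mathcal J_0(\mathbf q^J;\kappa)\le\mathbb E\,\mathcal J_0(\tilde{\mathbf q};\kappa)$. This gives (8). To obtain (7), take for $\mathbf q$ a marginal-MAP and for $\mathbf x$ the minimizer in (2). ∎

### Appendix A.3. Proof of Theorem 2.2

A Label Cover instance consists of a $d$-regular graph $(V,E)$, a set of labels, and maps $\pi_{ev},\pi_{ew}$ from the labels to a finite set for each edge $e=(v,w)$. A labeling $(a_v)_{v\in V}$ satisfies $e$ if $\pi_{ev}(a_v)=\pi_{ew}(a_w)$. We use the following result of Guruswami et al. (2016), which builds on Khot (2002). It is stated in this form, with further properties, by Briët et al. (2015, Theorem 2.1).

**Smooth Label Cover.** *For every $\zeta>0$, with label sets whose sizes depend only on $\zeta$, it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies less than a fraction $\zeta$ of them (NO). This holds for instances in which, for each vertex $v$ and labels $a\ne a'$, at most a fraction $\zeta$ of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.*

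As in those works, the edge constraints are encoded by linear equations. A satisfying labeling will give a support with a small determinant. We add decoy columns that fit the data slightly better and have a large determinant.

**Step 1: the instance.** Choose a rational $\mu\in[0,\gamma)$ with $\varrho_\mu>\varrho-\varepsilon$, and put $\xi=(1+\mu)\kappa/(\varrho_\mu+\mu)^2$. By (5),

$$\min_{t>0}\Big\{\xi\,\frac{1+\mu(1-t)}t+\kappa t\Big\}=2\sqrt{\xi(1+\mu)\kappa}-\mu\xi=\varrho_\mu\big(\xi+\Lambda(\mu)\big). \tag{A.2}$$

Decreasing $\lambda_0$ strengthens the theorem, so we may take $\lambda_0\le1$ as small as Step 4 requires. Then choose, in this order:

- a small $\eta\in(0,1)$, and rationals $\mu<b<b'<\gamma$ with $b$ close to $\gamma$;
- a rational $\tau>0$ with $2(1+\gamma)\tau^2\le1-b'/\gamma$;
- a large integer $m$, and $Y=\lceil\tau m\sqrt{2\gamma\xi}\,\rceil$, $K_0=\lceil Y^2/(2\lambda_0)\rceil$.

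The parameter $\zeta$ is chosen last. For $0\le j\le m$, define

$$g_\nu(j)=\frac{j}{1+\nu(1-j/m)}.$$

The ratio $g_\mu/g_b$ is decreasing on $(0,m]$ and lies in $[1,1+\gamma]$. For $k=1,\dots,m$, choose a rational $c_k$ with

$$g_\mu(k)<c_k^2\,g_b(k)\le(1+\eta)\,g_\mu(k). \tag{A.3}$$

By monotonicity, $c_k^2g_b(j)\le(1+\eta)g_\mu(j)$ for all $j\le k$.

Each vertex $v$ has a *signal row*, with basis vector $\mathbf e_v$, and $\mathbf y=Y\sum_v\mathbf e_v$. Each edge has one *edge row* per possible value of its maps. Orient the edges. For each label $a$, let $\mathbf u_{va}$ be the unit vector with entry $\pm d^{-1/2}$ in row $(e,\pi_{ev}(a))$ for each edge $e$ at $v$. The sign is $+$ at the tail of $e$ and $-$ at its head.

The columns come in blocks, and each block has $m$ *private rows*. On these rows, let $\mathbf f_1,\dots,\mathbf f_m$ be the columns of $\mathbf I-\mathbf 1\mathbf 1^T/m$. They sum to zero, and their Gram matrix is that same projector. At each vertex $v$ we place:

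- for each label $a$, a *hidden block* with columns
$$\tau\mathbf e_v+\sqrt{\mu/\gamma}\;\mathbf f_i+\sqrt{(b'-\mu)/\gamma}\;\mathbf u_{va},\qquad i\le m;$$
- for each $k\le m$, $K_0$ *decoy blocks* with columns
$$c_k\tau\mathbf e_v+\sqrt{b/\gamma}\;\mathbf f_i,\qquad i\le k.$$

All squared column norms lie between $(1-1/m)b/\gamma$ and $1$.

The square roots occur only in rows where $\mathbf y$ vanishes, and they can be removed. A factor $d^{-1/2}$ is replaced by $d$ copies of the row with factor $1/d$. A factor $\sqrt\theta$, with $\theta$ a fixed rational, is replaced by four copies with rational factors whose squares sum to $\theta$. This preserves $\mathbf H^T\mathbf H$, $\mathbf H^T\mathbf y$ and $\|\mathbf y\|$, hence both criteria. The instance is thus rational and is built in polynomial time.

We will use the fact that deleting rows of $(\mathbf H,\mathbf y)$ cannot increase $\Phi$ or $\log|\Gamma|$. This follows from (2) and from $|\Gamma(\mathbf q)|=|\mathbf I+\gamma\mathbf H_{\mathbf q}^T\mathbf H_{\mathbf q}|$. Put $W=m(\xi+\Lambda(\mu))$.

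**Step 2: YES instances.** At each vertex, select the whole hidden block of the satisfying label, with all amplitudes equal to $Y/(\tau m)$. The private and edge components cancel, so $\mathbf H\mathbf x=\mathbf y$. The ridge term $\|\mathbf x\|^2/(2\gamma)$ is $\xi m+O(1)$ per vertex.

If $\mathbf G$ is the Gram matrix of one hidden block, then $\gamma\mathbf G$ has $m-1$ eigenvalues equal to $\mu$ and one that is at most $\gamma m$. Fischer's determinant inequality gives, for large $m$,

$$\min\mathcal M_0\le|V|\,(W+O(\log m))\le(1+\varepsilon)W|V|. \tag{A.4}$$

**Step 3: a single vertex.** Consider columns selected at one vertex, and suppose that the non-signal parts of different blocks are orthogonal. Take a block with $j\ge1$ selected columns, signal entry $c\tau$, and Gram matrix $\mathbf P$ for the non-signal parts. Define

$$\text{gain}=c^2\,\mathbf 1^T(\mathbf I+\gamma\mathbf P)^{-1}\mathbf 1,\qquad \text{cost}=\lambda j+\tfrac12\log|\mathbf I+\gamma\mathbf P|.$$

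The Schur complement of the non-signal rows in $\Gamma$ is $1+\gamma\tau^2\sum\text{gain}$. Hence, for this vertex,

$$\Phi=\frac{Y^2}{1+\gamma\tau^2\sum\text{gain}},\qquad \mathcal M_0\ge\tfrac12\Phi+\sum\text{cost}. \tag{A.5}$$

Call the vertex *uncoupled* if the edge components of its hidden blocks have been replaced by mutually orthogonal vectors of squared norm at least $(b-\mu)/\gamma$. We claim that every selection at an uncoupled vertex has

$$\mathcal M_0\ge(\varrho-\varepsilon)W. \tag{A.6}$$

Let $\kappa'=(1-1/m)\Lambda(b-\mu/m)$. We first assign to each block an effective size $j'\in[0,m]$ such that

$$\text{gain}\le(1+\eta)g_\mu(j'),\qquad \text{cost}\ge\kappa'j'. \tag{A.7}$$

For a decoy block, take $j'=j$. Its gain is $c_k^2g_b(j)$, which was bounded in Step 1. By concavity of the logarithm,

$$\log|\mathbf I+\gamma\mathbf P|=(j-1)\log(1+b)+\log\big(1+b(1-j/m)\big)\ge j(1-1/m)\log(1+b).$$

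For a hidden block, $\mathbf I+\gamma\mathbf P=(1+\mu)(\mathbf I+z\mathbf 1\mathbf 1^T)$ with $z\ge(b-\mu-\mu/m)/(1+\mu)>0$. Take $j'=j/(1+zj)$. The gain is $j'/(1+\mu)\le g_\mu(j')$. Since $\log(1+zj)\ge zj'\ge j'\log(1+z)$,

$$\text{cost}=j\Lambda(\mu)+\tfrac12\log(1+zj)\ge j'\Lambda(b-\mu/m).$$

This proves (A.7).

Write $\sum j'=mt$ and $\psi(t)=t/(1+\mu(1-t)_+)$. Each $j'/m$ is at most $\min(t,1)$, so $\sum g_\mu(j')\le m\psi(t)$. With $\theta=(\gamma\tau^2m)^{-1}$, (A.5) yields

$$\frac{\mathcal M_0}m\ge\frac{\xi}{\theta+(1+\eta)\psi(t)}+\kappa't.$$

If $\psi(t)\le\sqrt\theta$, the right side is at least $\xi/(\theta+2\sqrt\theta)$, which tends to infinity with $m$. Otherwise the denominator is at most $(1+\eta+\sqrt\theta)\psi(t)$. The right side is then at least (A.2) multiplied by $\min\{(1+\eta+\sqrt\theta)^{-1},\kappa'/\kappa\}$. Our choices of $\eta$, $b$ and $m$ make this factor as close to $1$ as needed, which proves (A.6).

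**Step 4: the joint-MAP.** Delete all edge rows. This gives a lower bound on $\mathcal J_0(\cdot\,;\lambda')$ that separates over the vertices. The bound is exact on supports made of decoys. In it, a hidden block has gain $g_\mu(j)$.

Let $\lambda'\ge\lambda_0$. Comparison with the empty support shows that a minimizer of the one-vertex bound has at most $Y^2/(2\lambda')\le K_0$ columns. Suppose that it uses $j\ge1$ columns of a hidden block. Then some decoy block of size $j$ is unused. By (A.3), exchanging these $j$ columns for that block strictly increases the total gain, a contradiction.

It follows that the joint-MAPs are exactly the concatenations of the one-vertex minimizers, and they contain only decoys. The one-vertex problem has constant size, so enumeration gives a joint-MAP for every $\lambda'\ge\lambda_0$ in polynomial time. A support made of decoys is unaffected by uncoupling. By (A.6), it has $\mathcal M_0\ge(\varrho-\varepsilon)W|V|$.

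Now let $\lambda'<\lambda_0$, and let a joint-MAP have $\bar tm|V|$ columns. Compare it with the support made of $\lceil\lambda_0^{-1/2}\rceil$ full decoy blocks of size $m$ at each vertex. For large $m$, this gives

$$\min\mathcal J_0(\cdot\,;\lambda')\le(2\xi+2)\sqrt{\lambda_0}\;m|V|.$$

In the lower bound, each gain is at most $2j$. By Jensen's inequality and $\theta\le1$, the same minimum is at least $\xi m|V|/(1+2\bar t)$. If $\lambda_0$ is small enough in terms of $\lambda$, $\gamma$ and $\mu$, these two bounds force $\lambda\bar t\ge\varrho(\xi+\Lambda(\mu))$. Then $\mathcal M_0\ge\varrho W|V|$.

Comparing with (A.4) on a YES instance proves part 1, after renaming $\varepsilon$.

**Step 5: NO instances.** We bound $\mathcal M_0(\mathbf q)$ from below, and may assume $\mathcal M_0(\mathbf q)\le\varrho W|V|$. Call a vertex *heavy* if it has more than $K$ selected columns, and *light* otherwise. At most a fraction $\varrho W/(\lambda K)$ of the vertices are heavy. Delete their signal and private rows, and the rows of their edges. Their columns then vanish and can be dropped.

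Call a light vertex *good* if it has lost at most a fraction $(b'-b)/(b'-\mu)$ of its edges. The edge components at a good vertex still have squared norm at least $(b-\mu)/\gamma$. By regularity and Markov's inequality, we can fix $K$, independently of $\zeta$, so that at least $(1-\varepsilon)|V|$ vertices are good.

Let $\mathbf G$ be the Gram matrix of the remaining selected columns. Let $\mathbf G_0$ be the Gram matrix obtained by making the edge components of distinct hidden blocks orthogonal, without changing their norms. The criterion for $\mathbf G_0$ separates over the vertices, and good vertices are uncoupled. By (A.6), it is at least $(1-\varepsilon)(\varrho-\varepsilon)W|V|$.

It remains to control $\mathbf D=\mathbf G-\mathbf G_0$. Its nonzero entries correspond to columns from distinct hidden blocks. Each is at most, in absolute value, $1/d$ times the number of edge rows that the two columns share. Hence every row of $\mathbf D$ has absolute sum at most $2K$.

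By smoothness, pairs of columns at the same vertex contribute at most $\zeta K^2|V|$ to $\sum|D_{ii'}|$. For the other pairs, label the vertices independently at random. Give a light vertex the label $a$ with probability at least $j_{va}/K$, where $j_{va}$ columns of block $(v,a)$ are selected. The expected number of satisfied edges is below $\zeta d|V|/2$. Therefore

$$\frac2d\sum_{e=(v,w)}\ \sum_{a,a'}j_{va}\,j_{wa'}\,\mathbb 1\{\pi_{ev}(a)=\pi_{ew}(a')\}\le\zeta K^2|V|,$$

where the sum runs over edges with two light ends. Altogether, $\sum|D_{ii'}|\le2\zeta K^2|V|$.

Along the segment from $\mathbf G_0$ to $\mathbf G$, the inverse of $\mathbf I+\gamma(\mathbf G_0+t\mathbf D)$ has entries bounded by $1$. Differentiating in $t$ shows that the two log-determinants differ by at most $2\gamma\zeta K^2|V|$.

For the data fit, write $\Phi=\|\mathbf y\|^2-\gamma\mathbf w^T\mathbf R\mathbf w$, with $\mathbf w=\mathbf H_{\mathbf q}^T\mathbf y$ and $\mathbf R=(\mathbf I+\gamma\mathbf G)^{-1}$. Define $\Phi_0$ and $\mathbf R_0$ from $\mathbf G_0$ in the same way. We have $\|\mathbf w\|_\infty\le Y$ and $\|\mathbf w\|\le Y\sqrt{K|V|}$. The matrix $\mathbf R_0$ is block diagonal, with blocks of size at most $K$ and norm at most $1$, so $\|\mathbf R_0\mathbf w\|_\infty\le Y\sqrt K$. The two bounds on $\mathbf D$ then give $\|\mathbf D\mathbf R_0\mathbf w\|^2\le4\zeta Y^2K^4|V|$. Consequently,

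$$|\Phi-\Phi_0|=\gamma^2|\mathbf w^T\mathbf R\mathbf D\mathbf R_0\mathbf w|\le2\gamma^2Y^2K^{5/2}\sqrt\zeta\,|V|.$$

For small enough $\zeta$, every NO instance thus satisfies

$$\min\mathcal M_0\ge\big((1-\varepsilon)(\varrho-\varepsilon)-\varepsilon\big)W|V|.$$

Together with (A.4) and Step 4, this proves part 2, since $\varepsilon$ is arbitrary. ∎

### Appendix A.4. Proof of Theorem 3.2

Lemma 3.1 gives

$$\mathbb E\,\mathcal M_0(\tilde{\mathbf q};\lambda)\le\mathcal M_2(\mathbf q;\lambda)+\kappa\Delta(\mathbf q), \tag{A.8}$$

and $\mathcal M_2\le\mathcal M_\alpha$ on $[0,1]^N$. Only fractional entries contribute to $\Delta$, each by at most $1$. Also $\Delta\le\operatorname{tr}(\mathbf I-\Gamma^{-1})\le M$. This proves part 1.

Let $\mu_i$ be the eigenvalues of $\Gamma(\mathbf q)-\mathbf I$, and put $\mathbf q'=\mathbf q/\sqrt\vartheta$. Then $\Delta(\mathbf q')\le\sum_i\mu_i/(\vartheta+\mu_i)$. For $\mu>0$,

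$$\frac{\vartheta+\mu}{\mu}\log(1+\mu)\ge\frac\vartheta{1+\mu}+\log(1+\mu)\ge1+\log\vartheta=\frac{2\kappa}{\vartheta-1}.$$

Hence $\kappa\Delta(\mathbf q')\le\frac{\vartheta-1}2\log|\Gamma(\mathbf q)|$. Moreover $\Phi(\mathbf q')\le\vartheta\Phi(\mathbf q)$ and $|\Gamma(\mathbf q')|\le|\Gamma(\mathbf q)|$. Applying (A.8) to $\mathbf q'$ proves part 2. In particular, the supremum in (12) is at most $\vartheta\sim2\kappa/\log\kappa$.

For the lower bound, take $M=N=1$, $H=1$ and $y^2=2\kappa$, so that $\min\mathcal M_0=\kappa$. For large $\gamma$, the point $q^2=(2\kappa-1)/\gamma$ is feasible, and there $\mathcal M_\alpha=\frac12+\frac12\log(2\kappa)+o(1)$. The ratio is equivalent to $2\kappa/\log\kappa$. Since $2\kappa\sim\log\gamma$, (12) follows. ∎

### Appendix A.5. Proof of Theorem 4.1

We identify supports with sets $S$ of columns. Write $\mathbf y=\sqrt\gamma\,\mathbf y_0+\mathbf e$, where $\mathbf y_0=\sum_{n\in S}g_n\mathbf h_n$ and $\mathbf g$ is standard Gaussian. Let $P_0$ be the smallest error probability of an estimator that observes $\mathbf y_0$. Such an estimator can simulate $\mathbf y$, so $P_M(\gamma)\ge P_0$ for all $\gamma$.

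**Part 1.** Call $S$ *isolated* if its columns are independent and their span contains no other column. If $S$ is isolated, then almost surely every $T\ne S$ has $|T|>|S|$ or $\mathbf y_0\notin\operatorname{span}T$. In the first case, $\mathcal J_0(T;\kappa)\ge\kappa(|S|+1)$. In the second, $\mathcal J_0(T;\kappa)$ grows linearly in $\gamma$. On the other hand,

$$\mathcal J_0(S;\kappa)\le\tfrac12\|\mathbf e\|^2+\tfrac12\|\mathbf g\|^2+\kappa|S|.$$

Since $\kappa\to\infty$ and $\kappa=o(\gamma)$, the joint-MAP is eventually correct. Thus $\limsup P_J\le\mathbb P(S\text{ is not isolated})$. We bound this probability in terms of $P_0$.

*Dependent supports.* Fix a subspace $F$. For each $S$ spanning $F$, let $\varphi_S$ be the density of $\mathbf y_0$ on $F$, and let $f_S=\mathbb P(S)\varphi_S$. These supports contribute at least $\int_F(\sum_Sf_S-\max_Sf_S)$ to $P_0$.

A dependent $S$ contains a linear relation among at most $M+1$ columns. Remove a column with the largest coefficient in absolute value, and call the resulting set $S^-$. The removed column is a combination of at most $M$ others, with coefficients in $[-1,1]$. Adding it back therefore increases the covariance on $F$ and multiplies its determinant by at most $M+1$. Hence $\varphi_S\ge\varphi_{S^-}/\sqrt{M+1}$. Since $\mathbb P(S^-)\ge\mathbb P(S)$,

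$$\int_F\min(f_S,f_{S^-})\ge\frac{\mathbb P(S)}{\sqrt{M+1}}.$$

The edges $\{S,S^-\}$ form a forest. At each point of $F$, root each tree at a support with the largest $f$, and charge each edge to its end farther from the root. This argument, due to Hunter (1976), gives

$$\sum_{S\text{ dependent}}\min(f_S,f_{S^-})\le\sum_Sf_S-\max_Sf_S.$$

Integrating and summing over $F$, we obtain

$$\mathbb P(S\text{ is dependent})\le\sqrt{M+1}\,P_0. \tag{A.9}$$

*Independent supports.* Let $F$ be spanned by columns, have dimension $k$, and contain $n>k$ columns. Let $U$ be a set of $k+1$ of them that spans $F$. Write its unique relation as $\sum_{i\in U}c_i\mathbf h_i=\mathbf 0$, with $\|\mathbf c\|=1$. The bases of $F$ inside $U$ are the sets $U\setminus\{i\}$ with $c_i\neq0$. We claim that every estimator observing $\mathbf y_0$ satisfies

$$\sum_{i:\,c_i\ne0}\mathbb P\big(\text{error}\mid S=U\setminus\{i\}\big)\ge c_0:=0.03\,e^{-8}. \tag{A.10}$$

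Take the law of $\mathbf y_0$ under $S=U$ as reference. Decompose $\mathbf g_U=\mathbf z+t\mathbf c$ with $\mathbf z\perp\mathbf c$. Observing $\mathbf y_0$ is equivalent to observing $\mathbf z$, and $g_i\mid\mathbf z\sim\mathcal N(z_i,c_i^2)$. Removing column $i$ amounts to conditioning on $g_i=0$. By Bayes' rule, the corresponding likelihood ratio is

$$L_i=|c_i|^{-1}\exp\big(-z_i^2/(2c_i^2)\big).$$

The left side of (A.10) is at least $\mathbb E\{\sum_iL_i-\max_iL_i\}$, hence at least the expectation of the second largest $L_i$.

The columns have unit norm, so the triangle inequality gives $|c_i|\le\|\mathbf c\|_1/2$ for each $i$. The indices with $c_i\ne0$ can therefore be split into two groups, each with $\sum|c_i|\ge\|\mathbf c\|_1/3\ge1/3$. We have $\mathbb P(|g_i|\le|c_i|)\ge0.68|c_i|$. So each group, independently, contains an index with $|g_i|\le|c_i|$ with probability at least $1-e^{-0.68/3}>1/5$. Also $\mathbb P(|t|>3)<0.01$. With probability at least $0.03$, two indices thus have $|z_i|\le4|c_i|$, and hence $L_i\ge e^{-8}$. This proves (A.10).

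Each basis of $F$ lies in exactly $n-k$ sets $U$, and each $U$ contains at most $k+1$ bases. Summing (A.10) over $U$ shows that the average error probability over the bases of $F$ is at least $c_0/(k+1)$. These bases have equal prior probability. Summing over $F$,

$$\mathbb P(S\text{ is independent and not isolated})\le(M+1)P_0/c_0.$$

With (A.9), this proves part 1.

**Part 2.** Let $\mathbf e_2,\dots,\mathbf e_{M+1}$ be an orthonormal basis of $\mathbb R^M$. For a small $\delta>0$, set

$$\mathbf h_{1,2}=\sqrt{1-(M-1)\delta^2}\;\mathbf e_2\pm\delta\sum_{i\ge3}\mathbf e_i,\qquad \mathbf h_i=\mathbf e_i\quad(i\ge3).$$

The only relation is $\mathbf h_1-\mathbf h_2=2\delta\sum_{i\ge3}\mathbf h_i$, so every support of size less than $M$ is isolated. Let $S_i$ be the support that omits only column $i$. Its probability is $w=p^M(1-p)$.

Consider the following estimator. It returns the joint-MAP with penalty $\kappa$ if that has fewer than $M$ columns. Otherwise it returns $S_i$, where $i\ge3$ minimizes $|\langle\mathbf y,\mathbf e_i\rangle|$. As $\gamma\to\infty$, it is correct on isolated supports. On $S_i$ with $i\ge3$, the vector $\mathbf y_0$ lies in no span of fewer than $M$ columns, so the second rule is eventually used. There $\langle\mathbf y_0,\mathbf e_i\rangle=\delta(g_1-g_2)$, while $\langle\mathbf y_0,\mathbf e_l\rangle=g_l+\delta(g_1-g_2)$ for the other $l\ge3$. The limiting error probability on $S_i$ thus tends to $0$ with $\delta$.

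The remaining supports are $S_1$, $S_2$ and the full set, with total probability $2w+p^{M+1}<3w$. The marginal-MAP is Bayes optimal, so $\limsup P_M\le3w$ for small $\delta$.

Under $S_i$ with $i\ge3$, the vector $\mathbf y_0$ also has a representation on $S_1$. Its coefficient on column $2$ is $g_1+g_2$, and the coefficients on the columns $l\ge3$ change by $2\delta g_1$. On a basis, $\Phi$ converges as $\gamma\to\infty$ to the squared norm of the coefficients of $\mathbf y_0$. Therefore

$$\lim_{\gamma\to\infty}\big(\Phi(S_1)-\Phi(S_i)\big)=2g_1g_2+O(\delta).$$

For small $\delta$, this limit is negative with probability more than $1/3$. Since $|S_1|=|S_i|$, the true support is then beaten for every $\lambda'$. Hence $\liminf P_{\rm path}\ge(M-1)w/3$. This proves the inequality in part 2, and $\limsup P_M>0$ by part 1.

**Part 3.** Take a block-diagonal operator made of $B=\lceil1/(w\sqrt M)\rceil$ copies of the preceding matrix. The blocks are independent, and both criteria separate over them. Since $w\le2^{-M}$,

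$$\limsup_{\gamma\to\infty}P_M\le3Bw\le\frac6{\sqrt M},\qquad \limsup_{\gamma\to\infty}(1-P_{\rm path})\le\exp\Big(-\frac{M-1}{3\sqrt M}\Big),$$

where $M$ is the number of rows of one block. Both bounds are below $\varepsilon$ for large $M$. ∎

## References

Askari, A., d'Aspremont, A., El Ghaoui, L., 2021. Approximation bounds for sparse programs. arXiv:2102.06742.

Barbault, P., Kowalski, M., Soussen, C. Bernoulli and Gauss take a look at the MAP. Preprint. Cited as BKS.

Briët, J., Regev, O., Saket, R., 2015. Tight hardness of the non-commutative Grothendieck problem, in: Proc. IEEE FOCS. arXiv:1412.4413.

Champagnat, F., Goussard, Y., Idier, J., 1996. Unsupervised deconvolution of sparse spike trains using stochastic approximation. IEEE Trans. Signal Process. 44, 2988–2998.

Dereziński, M., Liang, F., Mahoney, M.W., 2020. Bayesian experimental design using regularized determinantal point processes, in: Proc. AISTATS. arXiv:1906.04133.

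Foster, D., Karloff, H., Thaler, J., 2015. Variable selection is hard, in: Proc. COLT.

Guruswami, V., Raghavendra, P., Saket, R., Wu, Y., 2016. Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms 12.

Hunter, D., 1976. An upper bound for the probability of a union. J. Appl. Probab. 13, 597–603.

Khot, S., 2002. Hardness results for coloring 3-colorable 3-uniform hypergraphs, in: Proc. IEEE FOCS.

Lin, H., Mirrokni, V., Woodruff, D.P., 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Natarajan, B.K., 1995. Sparse approximate solutions to linear systems. SIAM J. Comput. 24, 227–234.

Nikolov, A., Singh, M., Tantipongpipat, U., 2019. Proportional volume sampling and approximation algorithms for A-optimal design, in: Proc. ACM-SIAM SODA.

Park, J.D., Darwiche, A., 2004. Complexity results and approximation strategies for MAP explanations. J. Artif. Intell. Res. 21, 101–133.

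Pilanci, M., Wainwright, M.J., El Ghaoui, L., 2015. Sparse learning via Boolean relaxations. Math. Program. 151, 63–87.

Soussen, C., Idier, J., Brie, D., Duan, J., 2011. From Bernoulli-Gaussian deconvolution to sparse signal restoration. IEEE Trans. Signal Process. 59, 4572–4584.

Tipping, M.E., 2001. Sparse Bayesian learning and the relevance vector machine. J. Mach. Learn. Res. 1, 211–244.

Wipf, D.P., Rao, B.D., 2004. Sparse Bayesian learning for basis selection. IEEE Trans. Signal Process. 52, 2153–2164.

Xie, W., Deng, X., 2020. Scalable algorithms for the sparse ridge regression. arXiv:1806.03756.

Yi, S., Li, Y., 2026. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
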